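\documentclass[runningheads]{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\infnorm}[1]{\left\|#1\right\|_{\infty}}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}

\begin{document}

\title{More Test Examples Can Destroy a Universal Attack:\\ A Sharp Threshold for SVD-Universal on Simplex Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{More Test Examples Can Destroy a Universal Attack}
\institute{}
\maketitle

\begin{abstract}
SVD-Universal, proposed by Kamath et al.~\cite{Kamath20}, builds a universal adversarial perturbation from the top singular vector of the attack directions at $m$ test examples. It is justified by the convergence of this vector to its population counterpart. We construct an affine $k$-class classifier, and data with unit margins, on which the attack stops working at exactly the sample size where this convergence begins, namely $m_1=k\ln k/(2\ln(4/e))$. For large $k$, each of the following holds with probability at least $0.99$. The vector computed from $0.99m_1$ examples is nearly orthogonal to the population vector, and a multiple of it of \emph{constant} norm fools a $1-o(1)$ fraction of inputs. The vector computed from $1.01m_1$ or more examples is nearly parallel to the population vector, and it fools \emph{no} input at norms below $c\sqrt{k}$.

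We also show that this collapse cannot come earlier, for any affine classifier with equidistant weight vectors and any data on which all classes appear equally often among the top two. There, with a specified rule for tied singular values, every $m\le0.99m_1$ gives fooling rate $1-o(1)$ at a norm within a polylogarithmic factor of the largest pairwise margin. The proof is a localization theorem for the top Laplacian eigenvector of a random multigraph, which needs no assumption on the edge distribution beyond balanced expected degrees.
\end{abstract}

\section{Introduction}

Accurate classifiers can often be made to change their prediction by a very small change to the input~\cite{Szegedy13}. An \emph{input-dependent} attack $\cA$ on a classifier $f$ computes a separate perturbation $\cA(x)$ for each input $x$. The gradient attack and FGSM~\cite{Goodfellow15} follow the gradient of a loss and its sign, and DeepFool~\cite{Dezfooli16} looks for the nearest point of the decision boundary. A \emph{universal} attack~\cite{Dezfooli17} must use one perturbation $u$ for all inputs. Its quality is measured by the norm of $u$ and by the \emph{fooling rate} $\Pr(f(X+u)\ne f(X))$.

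Kamath, Deshpande, Subrahmanyam and Balasubramanian~\cite{Kamath20} gave a simple way to pass from the first kind of attack to the second. Their algorithm, SVD-Universal, stacks the unit attack directions at $m$ test examples and returns the top right singular vector $\tv$. Their analysis goes through the second moment matrix $M\in\R^{d\times d}$ of the unit attack direction, its top eigenvalue $\lambda$, and its top eigenvector $v$. The first of their two theorems assumes that a halfspace beyond each attacked point is misclassified. For a successful attack of norm at most $\epsilon$, it gives a positive fooling guarantee for $\pm v$ at norms above $\epsilon/\sqrt{\lambda}$. The second says that, given a constant relative spectral gap, $O(r\log d)$ examples bring $\tv$ close to $\pm v$, where $r=1/\lambda$. They remark that the analysis leaves room for tightening, and in their ImageNet experiments 64 examples do as well as 1024.

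This leaves two questions. (a) How far can the sample size and the norm in this analysis be improved? (b) Does a better estimate of $v$ give a better attack? We give one instance on which both bounds are tight and on which estimating $v$ well ruins the attack. Our results, for a large number $k$ of classes and with probability at least $0.99$, are as follows.

\smallskip
\noindent$\bullet$ We construct an affine classifier with $d=k$, $r=k/2$, relative gap $1/2$ and unit margins, on which the halfspace assumption holds exactly. On it, $|\inner{\tv}{v}|$ jumps from $o(1)$ to $1-o(1)$ at
\[
m_1=\frac{k\ln k}{2\ln(4/e)}\approx2.59\,r\ln d
\]
examples, and $v$ fools no input at norms below $1/\sqrt\lambda$ (Section~\ref{sec:model} and Theorem~\ref{thm:many}).

\noindent$\bullet$ On the same instance, the fooling rate jumps at the same point in the opposite direction. With $0.99m_1$ examples, a multiple of $\tv$ of norm $O(1)$ fools almost every input. With $1.01m_1$ or more, no multiple of norm below $c\sqrt k$ fools any input (Theorems~\ref{thm:few} and~\ref{thm:many}). Up to a constant factor, no direction in the span of the attack directions needs a larger norm.

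\noindent$\bullet$ Success below the threshold is general. Take any affine classifier with equidistant weight vectors, and any data on which no class appears among the top two more than $\beta$ times as often as the average class, for a constant $\beta$. Let $B$ bound the distance from an input to the hyperplane between its class and any other class. Up to an explicit sample size of order $k\log k$, a multiple of $\tv$ of norm $B\cdot\mathrm{polylog}(k)$ fools almost every input (Theorem~\ref{thm:few}). For $m<k/(16\beta)$ this needs a rule for tied singular values. For $\beta=1$ the range extends to $(1-\eta)m_1$ for every fixed $\eta>0$, so our instance fails as early as any such instance can.

\section{Related Work}

The closest work is that of Kamath et al.~\cite{Kamath20}, described above. Singular vectors of DeepFool perturbations were studied earlier by Moosavi-Dezfooli et al.~\cite{Dezfooli17} and Jetley et al.~\cite{Jetley18}, and Khrulkov and Oseledets~\cite{Khrulkov18} attack from few examples using singular vectors of hidden-layer Jacobians. The analyses in~\cite{Dezfooli17anal,Dohmatob22} give geometric conditions under which good universal or low-dimensional perturbations exist. In contrast, we study the vector that the algorithm actually returns, including at sample sizes where it is unrelated to $v$. To our knowledge, no earlier result gives a fooling guarantee for SVD-Universal in that range or shows that it can collapse as the sample grows. That more data can hurt a learning algorithm is known in other settings~\cite{Loog19}.

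The mechanism behind Theorem~\ref{thm:few} is that the perturbation sends most inputs to a few \emph{dominant labels}, which was observed experimentally in~\cite{Dezfooli17}. Equidistant weight vectors are the last-layer geometry of neural collapse~\cite{Papyan20}, which Ye et al.~\cite{Ye22} connected empirically to universal attacks. It is standard that covariance estimation needs a logarithmic factor because of coupon collecting~\cite{Vershynin18}, and that $\log d$ can be replaced by $\log r$~\cite{Tropp15}. The two logarithms agree asymptotically in our instance. Our contribution is the exact threshold and the behavior of the attack on its two sides.

Eigenvectors of random graphs are known to concentrate near vertices of large degree. For the adjacency matrix of Erd\H{o}s--R\'enyi graphs, Alt, Ducatez and Knowles proved semilocalization~\cite{Alt21}, with the same critical constant $1/\ln(4/e)$, and localization at the spectral edge~\cite{Alt23}. In their work and in ours, this constant marks the point at which the largest degree is twice the average. Buc-d'Alch\'e and Knowles~\cite{Buc26} prove semilocalization for adjacency matrices of graphs built from a given degree sequence. For random Laplacians, extreme eigenvalues are studied in~\cite{Bandeira18,Campbell26}, and localization is studied by perturbation methods in~\cite{Hata17}. We follow~\cite{Alt21} in working in disjoint balls around vertices of large degree. However, our edge distribution is arbitrary apart from its degrees, so these balls may contain many parallel edges and short cycles, and we have no formula for their eigenvalues. We instead count the competing balls through the effect of one additional sample, which plays the role of a Wegner estimate~\cite{Wegner81}. We also use the IMS localization identity~\cite{Cycon87} and the leave-one-out method for eigenvector entries~\cite{Abbe20}.

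\section{Simplex Classifiers: SVD-Universal as a Graph Algorithm}\label{sec:model}

We first fix notation. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix. Asymptotic notation refers to $k\to\infty$, and \emph{with high probability} means with probability $1-o(1)$.

A \emph{simplex classifier} has scores $z_i(x)=\inner{w_i}{x}+c_i$ for $i\in[k]$, with all distances $\norm{w_i-w_j}$, $i\ne j$, equal and positive. We scale the scores so that this distance is $\sqrt2$. The prediction $f(x)$ is the class of largest score, which we assume is almost surely unique for a random input $X$. As in~\cite{Kamath20}, a perturbed input on the decision boundary counts as fooled. If $y=f(x)$ and $j$ is the runner-up, with ties broken by a fixed rule, then DeepFool returns the shortest perturbation that reaches the boundary,
\[
\cA(x)=\tfrac12\,(z_y(x)-z_j(x))\,(w_j-w_y).
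\]
Every $u$ with $\inner{u}{\cA(x)}\ge\norm{\cA(x)}^2$ satisfies $z_j(x+u)\ge z_y(x+u)$. So the halfspace assumption of~\cite{Kamath20} holds at all norms.

Inner products between the differences $w_i-w_j$ are determined by the pairwise distances. Hence $u\mapsto\sum_iu_iw_i$ is an isometry from $H=\{u\in\R^k:\sum_iu_i=0\}$ onto the span of these differences. We use it to regard perturbations as vectors in $H$, and $\infnorm{\cdot}$ always refers to these coordinates. A perturbation $u\in H$ changes $z_i-z_j$ by $u_i-u_j$, and the unit attack direction is $(e_j-e_y)/\sqrt2$.

An \emph{instance} is a simplex classifier together with a distribution of inputs. Let $p_{ij}$ be the probability that the top two classes are $i$ and $j$, in either order. The numbers $p_i=\sum_jp_{ij}$ have average $2/k$. We call the instance \emph{$\beta$-balanced} if $p_i\le2\beta/k$ for all $i$. It has \emph{radius} $B$ if $z_{f(X)}(X)-z_i(X)\le\sqrt2B$ for all $i$, almost surely. Thus $B$ bounds the margin of an input against every other class.

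\medskip
\noindent\textbf{The sample graph.}
Draw $m$ independent inputs, and for each one draw an edge between its top two classes. This gives a multigraph $G$ on $[k]$, with adjacency matrix $A$, degrees $\deg_i$, maximum degree $\Delta$ and average degree $D=2m/k$. Sums over edges always count multiplicity. The Laplacian of $G$ is
\[
L=\sum_{\text{edges }ij}(e_i-e_j)(e_i-e_j)^T=\operatorname{diag}(\deg_i)-A .
\]
Its top eigenvalue $\Lambda$ satisfies $\Delta\le\Lambda\le2\Delta$. The empirical second moment matrix of the attack directions is $L/(2m)$. Therefore $M=\E L/(2m)$, and \emph{the output $\tv$ of SVD-Universal is a unit top eigenvector of $L$}.

Since $L$ is block diagonal, it has a top eigenvector supported on one connected component of $G$. If $\Lambda$ is a repeated eigenvalue, we take $\tv$ to be such a vector. We use this rule only when $m<k/(16\beta)$. Finally, put
\[
\varphi(t)=t\ln t-t+1,\qquad m_\beta=\frac{k\ln k}{2\varphi(2\beta)}.
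\]
Note that $\varphi(2)=\ln(4/e)$, and that $\varphi(t)/t$ is increasing for $t\ge1$.

\medskip
\noindent\textbf{The bipartite instance.}
Let $k\ge4$ be even, let $d=k$, and let $z_i(x)=x_i$. Split the classes into two halves, marked by signs $\sigma_i=\pm1$. Choose the label $y$ uniformly, choose $j$ uniformly from the other half, and set
\[
X_y=\sqrt2,\qquad X_j=0,\qquad X_i=-\sqrt2\quad(i\ne y,j).
\]
The classifier is always correct, and $\norm{\cA(X)}=1$. The instance is $1$-balanced and has radius $2$. For the margin loss $\max_{i\ne y}x_i-x_y$, the gradient and its sign (with $\operatorname{sign}0=0$) both equal $e_j-e_y$. So the Gradient, FGSM and DeepFool versions of SVD-Universal coincide here. With $\mathbf 1$ the all-ones vector,
\begin{equation}\label{eq:pop}
\E A=\frac Dk\left(\mathbf 1\mathbf 1^T-\sigma\sigma^T\right),\qquad
M=\frac1k\left(I-\frac{\mathbf 1\mathbf 1^T}{k}+\frac{\sigma\sigma^T}{k}\right).
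\end{equation}
Thus $v=\sigma/\sqrt k$ and $\lambda=2/k$, the second eigenvalue is $\lambda/2$, and $r=k/2$. The perturbation $\rho v$ changes every score difference across the two halves by $\pm2\rho/\sqrt k$ and leaves the others alone. It therefore fools no input if $|\rho|<\sqrt{k/2}=1/\sqrt\lambda$, and exactly half of the inputs otherwise. So the norm $\epsilon/\sqrt\lambda$ in~\cite[Theorem 1]{Kamath20} cannot be lowered.

\section{Theoretical Analysis of the Threshold}

We begin below the threshold, where the result holds for all balanced instances. The standard inequalities that we use are stated in the Appendix.

\begin{theorem}\label{thm:few}
Fix $\beta\ge1$ and $\eta,\delta\in(0,1)$. There are $C=C(\beta,\eta)$ and $k_0=k_0(\beta,\eta,\delta)$ such that the following holds for every $\beta$-balanced instance of radius $B$ with $k\ge k_0$ classes, and every $1\le m\le(1-\eta)m_\beta$. Let
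\[
K=\begin{cases}
\sqrt{\dfrac{3\ln k}{\ln(k/(8\beta m))}}&\text{if }m<k/(16\beta),\\[3mm]
C\,\delta^{-1/2}\,(m_\beta/m)^{C}&\text{if }m\ge k/(16\beta).
\end{cases}
\]
With probability at least $1-\delta$ we have $\infnorm{\tv}\ge1/K$. In that case, for every $\rho\ge3BK$, one of the two perturbations $\rho\tv$ and $-\rho\tv$ has fooling rate at least $1-8\beta K^2/k$.
\end{theorem}

\begin{proof}
Let $\tau=\infnorm{\tv}$. Suppose first that $\tau\ge1/K$, and choose the sign of $\tv$ so that $\tv_i=\tau$ for some class $i$. If an input has class $y$ with $\tv_y\le\tau/2$, then $\rho\tv$ raises $z_i-z_y$ by at least $3B/2>\sqrt2B$, and the input is fooled. At most $4K^2$ classes have $\tv_y>\tau/2$, and each has probability at most $2\beta/k$. This gives the fooling rate. It remains to bound $\tau$.

We will count trees in $G$ as follows. A \emph{possible tree} with $n$ edges consists of a rooted plane tree, distinct labels in $[k]$ for its vertices, and distinct sample indices for its edges. It is \emph{present} if each of these samples gives the prescribed pair of classes. There are at most $4^n$ rooted plane trees, and $\sum_jmp_{ij}\le\beta D$ for all $i$. Summing over the labels from the leaves to the root gives
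\begin{equation}\label{eq:trees}
\sum_{\text{possible trees with $n$ edges}}\Pr(\text{present})\le k(4\beta D)^n.
\end{equation}

If $m<k/(16\beta)$, then $4\beta D=8\beta m/k<1/2$. Take $n=\lceil2\ln k/\ln(k/(8\beta m))\rceil\le K^2$. By \eqref{eq:trees}, with probability at least $1-1/k$ every component has at most $n$ vertices. Since $\tv$ is supported on one component, $\tau\ge1/K$.

From now on $m\ge k/(16\beta)$, so that
\[
\frac1{8\beta}\le D\le\frac{(1-\eta)\ln k}{\varphi(2\beta)}.
\]
All constants, including implicit ones, depend only on $\beta$ and $\eta$. The plan is to show that if $\tau$ is small, then many separate parts of $G$ nearly attain the eigenvalue $\Lambda$. One more sample would then be too likely to increase $\Lambda$.

\medskip
\noindent\textbf{Step 1: the maximum degree.}
Define $\alpha>1$ by $D\varphi(\alpha)=(1-\eta/2)\ln k$, and let $\Delta_0=\alpha D$. Since $\varphi(\alpha)\ge\frac{1-\eta/2}{1-\eta}\varphi(2\beta)$, there is a constant $\theta>0$ with
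\begin{equation}\label{eq:alpha}
\alpha\ge2\beta(1+\theta)^2.
\end{equation}
From $\alpha\varphi(2)/2\le\varphi(\alpha)\le\alpha\ln\alpha$ we get
\begin{equation}\label{eq:sizes}
\Delta_0=O(\ln k),\qquad\alpha=O(m_\beta/m)=O(\ln k),\qquad\Delta_0\ln\alpha\ge\tfrac12\ln k.
\end{equation}
In particular $\Delta_0\to\infty$.

We claim that $\Delta\ge\Delta_0$ with high probability. Let $n_0=\lceil\Delta_0\rceil$, and let $Z$ count the vertices of degree at least $n_0$. The expected degrees have average $D$ and are at most $\beta D$. So at least $k/(\beta\ln k)$ of them are at least $D'=(1-1/\ln k)D$. The degree of each such vertex stochastically dominates $\mathrm{Bin}(m,D'/m)$. Since $n_0$ and $D$ are $O(\ln k)$, Stirling's formula gives
\[
\Pr\big(\mathrm{Bin}(m,D'/m)=n_0\big)=(1+o(1))\frac{e^{-D'}(D')^{n_0}}{n_0!}\ge e^{-D\varphi(\alpha)-O(\ln\ln k)}.
\]
Hence $\E Z\ge k^{\eta/2-o(1)}$. Deleting one edge lowers $Z$ by the number of its endpoints of degree exactly $n_0$. Each such decrement is at most $2$, and they sum to at most $n_0Z$. The Efron--Stein inequality gives $\operatorname{Var}Z\le2n_0\E Z$, and the claim follows from Chebyshev's inequality.

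Now put
\[
h=\frac{\Delta_0}{2(1+\theta)},\qquad h_0=\frac{h}{\sqrt{1+\theta}}.
\]
The ratio $h_0/(\beta D)$ is a constant multiple of $\alpha$, and it is at least $\sqrt{1+\theta}$ by \eqref{eq:alpha}. On the range \eqref{eq:alpha}, the quotient $\varphi(h_0/(\beta D))/\varphi(\alpha)$ is therefore a positive continuous function of $\alpha$ with a positive limit at infinity. So there is a constant $c_0>0$ with
\begin{equation}\label{eq:rate}
\beta D\,\varphi\big(h_0/(\beta D)\big)\ge c_0\ln k.
\end{equation}
As $\varphi(t)/t$ is increasing, the Chernoff bound gives $\Pr(\Delta\ge th_0)\le k^{1-c_0t}$ for $t\ge1$. We conclude that
\begin{equation}\label{eq:deg}
\E\Lambda=O(\Delta_0),\qquad\text{and with high probability }\ \Delta_0\le\Delta=O(\ln k).
\end{equation}

\medskip
\noindent\textbf{Step 2: vertices of large degree form small clusters.}
Call a vertex \emph{heavy} if its degree is at least $h$. Let $\ell=\lceil(\ln k)^{2/3}\rceil$ and $T=\lceil4/c_0\rceil+1$. Link two heavy vertices if their distance in $G$ is at most $2\ell$, and call the connected components of this relation \emph{clusters}. We claim that with high probability every cluster has fewer than $T$ vertices.

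Otherwise, some $T$ heavy vertices are connected by a subgraph with at most $2\ell T$ edges. Mark them and take a minimal tree in this subgraph that contains them. All its leaves are marked, so its degrees are at most $T$. The edges outside the tree therefore contribute at least $T(h-T)$ to the total degree of the marked vertices, and this is at least $Th_0$ for large $k$.

Fix a possible tree and a set of $T$ marked vertices in it. The samples outside the tree are independent of its presence. Each contributes $0$, $1$ or $2$ to the total degree of the marked vertices, and the expected total is at most $T\beta D$. Apply the Chernoff bound to half of these contributions. By \eqref{eq:rate}, the total reaches $Th_0$ with probability at most $k^{-c_0T/2}\le k^{-2}$. By \eqref{eq:trees}, the claim fails with probability at most
\[
\sum_{n\le2\ell T}2^{n+1}\,k(4\beta D)^n\,k^{-2}\le k^{-1}e^{O(\ell\ln\ln k)}=o(1).
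\]

\medskip
\noindent\textbf{Step 3: large degrees do not come from very unlikely edges.}
Define
\[
a=\frac{\theta}{4(1+\theta)},\qquad s=\sqrt{T/a},\qquad c_1=\frac1{2(1+s)},\qquad
\kappa=\frac{c_1\Delta_0\,\alpha^{-4/c_1}}{e(4s^2+1)}.
\]
We claim that with high probability, for every vertex $i$ and every set $S$ of at most $4s^2$ vertices,
\begin{equation}\label{eq:faint}
\text{if at least $c_1\Delta_0$ edges join $i$ to vertices outside $S$, then }\sum_{j\notin S}mp_{ij}\ge\kappa.
\end{equation}
Let $F_i=\{j:mp_{ij}<\kappa\}$, which is not random. If \eqref{eq:faint} fails, then $F_i$ contains every vertex outside $S$. Hence $\sum_{j\in F_i}mp_{ij}\le(4s^2+1)\kappa$, and at least $c_1\Delta_0$ edges join $i$ to $F_i$. For a vertex $i$ with the first property, the Chernoff bound and \eqref{eq:sizes} show that the second has probability at most
\[
\left(\frac{e(4s^2+1)\kappa}{c_1\Delta_0}\right)^{c_1\Delta_0}=\alpha^{-4\Delta_0}\le k^{-2}.
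\]
A union bound over $i$ proves the claim.

\medskip
\noindent\textbf{Step 4: if $\tau$ is small, many new edges would increase $\Lambda$.}
Let $\mathcal E$ be the event that the high-probability conclusions of Steps 1--3 hold, and fix a graph in $\mathcal E$. If $\mu$ is the sum of $\tv_i^2$ over heavy vertices, then
\[
\Delta\le\Lambda\le2\sum_i\deg_i\tv_i^2\le2h+2\Delta\mu\le\frac{\Delta}{1+\theta}+2\Delta\mu.
\]
So $\mu\ge2a$. For a cluster $Q$, let $N_Q$ be the set of vertices within distance $\ell$ of $Q$. These sets are disjoint. Let $\mu_Q$ and $\nu_Q$ be the sums of $\tv_i^2$ over $Q$ and over $N_Q$, and call $Q$ \emph{good} if $\mu_Q>a\nu_Q$. The other clusters contribute at most $a$ to $\mu$, and each cluster contributes at most $T\tau^2$. So there are at least $1/(s^2\tau^2)$ good clusters.

Fix a good cluster $Q$, and let its \emph{center} $i$ be a vertex of $Q$ that maximizes $|\tv_i|$. Put $\chi_j=\max\{0,1-\operatorname{dist}(j,Q)/\ell\}$ and $u_j=\chi_j\tv_j$. Then $u_i=\tv_i\ne0$ and
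\begin{equation}\label{eq:center}
u_i^2\le\norm{u}^2\le\nu_Q\le s^2u_i^2.
\end{equation}
For every edge $jj'$ we have the identity
\[
(u_j-u_{j'})^2=(\tv_j-\tv_{j'})(\chi_j^2\tv_j-\chi_{j'}^2\tv_{j'})+(\chi_j-\chi_{j'})^2\,\tv_j\tv_{j'}.
\]
Since $L\tv=\Lambda\tv$, the first terms on the right sum over all edges to $\Lambda\norm u^2$. The second term vanishes unless both endpoints are in $N_Q$, and its absolute value is at most $(\tv_j^2+\tv_{j'}^2)/(2\ell^2)$. By \eqref{eq:center} and \eqref{eq:deg},
\begin{equation}\label{eq:ims}
\frac{u^TLu}{\norm u^2}\ge\Lambda-\frac{\Delta\,\nu_Q}{2\ell^2\norm u^2}\ge\Lambda-\frac{s^2\Delta}{2\ell^2}\ge\Lambda-\frac1{8s^2}
\end{equation}
for large $k$.

Let $S=\{j:u_j/u_i>1/2\}$. By \eqref{eq:center}, $|S|\le4s^2$. The eigenvalue equation at $i$ reads
\[
\Lambda=\sum_{\text{edges $ij$ at $i$}}\left(1-\frac{\tv_j}{\tv_i}\right).
\]
If $j\in S$, then $\tv_j/\tv_i\ge u_j/u_i>1/2$, so the term is less than $1/2$. Every term is at most $1+s$, because $\tv_j^2\le\nu_Q$. Since $\Lambda\ge\Delta\ge\deg_i$, at least $\Delta/(2(1+s))\ge c_1\Delta_0$ edges join $i$ to vertices outside $S$. So \eqref{eq:faint} gives $\sum_{j\notin S}mp_{ij}\ge\kappa$.

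For $j\notin S$ we have $(u_i-u_j)^2\ge u_i^2/4\ge\norm u^2/(4s^2)$. Together with \eqref{eq:ims}, this shows that adding the edge $ij$ to $G$ increases the top eigenvalue by at least $1/(8s^2)$.

Let $\Lambda'\ge\Lambda$ be the top eigenvalue after one more independent sample. Distinct clusters have distinct centers, so each pair $ij$ is counted above for at most two good clusters. Therefore, on $\mathcal E$,
\begin{equation}\label{eq:gain}
m\,\E[\Lambda'-\Lambda\mid G]\ge\frac12\cdot\frac1{s^2\tau^2}\cdot\frac{\kappa}{8s^2}=\frac{\kappa}{16s^4\tau^2}.
\end{equation}

\medskip
\noindent\textbf{Step 5: one more sample adds little on average.}
Let $v'$ be a unit top eigenvector for all $m+1$ samples. Deleting an edge $ij$ lowers the top eigenvalue by at most $(v'_i-v'_j)^2$, and these quantities sum to $\Lambda'$. The samples are exchangeable, so $(m+1)\E[\Lambda'-\Lambda]\le\E\Lambda'$. Equivalently, $m\,\E[\Lambda'-\Lambda]\le\E\Lambda$. Combining this with \eqref{eq:gain} and \eqref{eq:deg},
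\[
\E\left[\tau^{-2}\mathbf 1_{\mathcal E}\right]\le\frac{16s^4\,\E\Lambda}{\kappa}=O\big(\alpha^{4/c_1}\big).
\]
We have $\alpha=O(m_\beta/m)$ by \eqref{eq:sizes}, and $\Pr(\mathcal E)\ge1-\delta/2$ for large $k$. Markov's inequality now gives $\tau\ge1/K$ with probability at least $1-\delta$, for a suitable $C$.
\qed
\end{proof}

For fixed $\beta,\eta,\delta$, the factor $K$ in Theorem~\ref{thm:few} is at most polylogarithmic in $k$ over the whole range. It is bounded when $m\le k^{1-\eta}$, and also when $\eta m_\beta\le m\le(1-\eta)m_\beta$. On the bipartite instance no perturbation of norm below $1$ fools any input. In these two ranges, SVD-Universal is therefore optimal on that instance up to a constant factor in the norm.

Our second theorem shows that, on the bipartite instance, this success has nothing to do with $v$, and that it ends as soon as the algorithm finds $v$.

\begin{theorem}\label{thm:many}
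Fix $\eta\in(0,1)$. There is $C=C(\eta)$ such that on the bipartite instance, for any sequence of sample sizes $m=m(k)$ in the stated range, the following hold with high probability.
\begin{enumerate}
\item[(a)] If $1\le m\le(1-\eta)m_1$, then $|\inner{\tv}{v}|=o(1)$.
\item[(b)] If $m\ge(1+\eta)m_1$, then $|\inner{\tv}{v}|=1-o(1)$ and $\infnorm{\tv}\le C/\sqrt k$. The fooling rate of $\rho\tv$ is zero for all $|\rho|\le\sqrt k/(2C)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every edge joins the two halves, so $(Av)_i=-\deg_iv_i$. Hence $v^TLv=2D$, and
\begin{equation}\label{eq:resid}
Lv-2Dv=2\big((\deg_i-D)v_i\big)_{i\in[k]}=-2(A-\E A)v.
\end{equation}

(a) If $m<k/16$, the proof of Theorem~\ref{thm:few} shows that with high probability $\tv$ has $O(\ln k)$ nonzero entries. Then $|\inner{\tv}{v}|=O(\sqrt{\ln k/k})$. If $m\ge k/16$, then \eqref{eq:alpha} and \eqref{eq:deg} give $\Lambda-2D=\Omega(\Delta_0)$ with high probability. Also
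\[
(\Lambda-2D)\inner{\tv}{v}=\inner{\tv}{Lv-2Dv},\qquad
\E\norm{Lv-2Dv}^2=\frac4k\sum_i\operatorname{Var}(\deg_i)\le4D\le4\Delta_0.
\]
Since $\Delta_0\to\infty$, Markov's inequality proves (a).

(b) Now $D\varphi(2)\ge(1+\eta)\ln k$, and in particular $D\ge\ln k$. Choose a constant $\omega\in(0,1)$ with $(1+\eta)\varphi(2-\omega)>\varphi(2)$. By the Chernoff bound and Lemma~\ref{lem:norm} in the Appendix, there is $\xi=o(1)$ such that with high probability
\begin{equation}\label{eq:good}
\Delta\le(2-\omega)D\qquad\text{and}\qquad\norm{A-\E A}\le\xi D.
\end{equation}
Suppose that \eqref{eq:good} holds. For a unit vector $u\perp v$, equation \eqref{eq:pop} gives $u^T(\E A)u\ge0$, so $u^TLu\le\Delta+\xi D$. For large $k$, the two largest eigenvalues of $L$ therefore satisfy
\begin{equation}\label{eq:gap}
\Lambda\ge2D,\qquad\lambda_2(L)\le(2-\omega/2)D.
\end{equation}
Expand $v$ in an eigenbasis of $L$. By \eqref{eq:resid} and \eqref{eq:gap}, its component orthogonal to $\tv$ has norm at most $4\xi/\omega$. So $|\inner{\tv}{v}|=1-o(1)$.

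Next we bound $\tau=\infnorm{\tv}$. For each vertex $i$, let $L^{(i)}$ be the Laplacian of $G$ with the edges at $i$ deleted. Let $u^{(i)}$ be a unit top eigenvector of $L^{(i)}$, chosen as a function of $L^{(i)}$ alone. Put
\[
b=\frac{\omega^2}{52},\qquad R^2=\frac{4e^{1+2/b}}{b},\qquad S_i=\left\{j:|u^{(i)}_j|>R/\sqrt k\right\},
\]
so that $|S_i|\le k/R^2$. Without assuming \eqref{eq:good}, condition on which samples touch $i$ and on the values of all the other samples. This fixes $S_i$ and $\deg_i$. The other endpoints of the edges at $i$ are then independent and uniform in the opposite half. If $\deg_i\le2D$, the expected number of them in $S_i$ is at most $4D/R^2$. By the Chernoff bound, this number reaches $bD$ with probability at most $(4e/(bR^2))^{bD}=e^{-2D}\le k^{-2}$. So with high probability \eqref{eq:good} holds and, for every $i$, at most $bD$ edges join $i$ to $S_i$. We work on this event.

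Choose $i$ with $|\tv_i|=\tau$, and write $\tv=tu^{(i)}+g$ with $|t|\le1$ and $g\perp u^{(i)}$. Since $L^{(i)}\preceq L$, the bounds \eqref{eq:gap} give $\lambda_2(L^{(i)})\le\Lambda-\omega D/2$. Project the identity $(\Lambda I-L^{(i)})\tv=(L-L^{(i)})\tv$ onto the orthogonal complement of $u^{(i)}$. This gives
\[
\frac{\omega D}{2}\norm g\le\Big\|\sum_jA_{ij}(\tv_i-\tv_j)(e_i-e_j)\Big\|\le2D\cdot2\tau\cdot\sqrt2\le6D\tau.
\]
Hence $\norm g\le12\tau/\omega$ and $\|tu^{(i)}\|_\infty\le13\tau/\omega$. By \eqref{eq:pop} and \eqref{eq:good}, we also have $\norm{Ae_i}\le(\xi+\sqrt{2/k})D$.

The eigenvalue equation at $i$ is $(\Lambda-\deg_i)\tv_i=-\sum_jA_{ij}\tv_j$, and $\Lambda-\deg_i\ge\omega D$. Therefore
\begin{align*}
\omega D\tau&\le\sum_{j\notin S_i}A_{ij}|tu_j^{(i)}|+\sum_{j\in S_i}A_{ij}|tu_j^{(i)}|+\norm{Ae_i}\norm g\\
&\le\frac{2DR}{\sqrt k}+bD\cdot\frac{13\tau}{\omega}+\Big(\xi+\sqrt{2/k}\Big)D\cdot\frac{12\tau}{\omega}.
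\end{align*}
The second term equals $\omega D\tau/4$, and the third is at most $\omega D\tau/4$ for large $k$. So $\tau\le C/\sqrt k$ with $C=4R/\omega$.

Finally, if $|\rho|\le\sqrt k/(2C)$, then $\rho\tv$ changes each score difference by at most $2|\rho|\tau\le1$. The top score of every input leads by $\sqrt2$, so no input is fooled.
\qed
\end{proof}

Theorem~\ref{thm:many} shows that the bound $O(r\log d)$ of~\cite[Theorem 2]{Kamath20} has the right order on this instance, even if one asks only for constant correlation with $v$. It also shows that for $\beta=1$ the constant in $m_\beta$ cannot be increased in Theorem~\ref{thm:few}.

\section{Discussion}

\noindent\textbf{The loss is as large as possible.}
On an instance of radius $B$, \emph{every} unit vector $u\in H$ fools at least half of the inputs at norm $3B\sqrt k$, for one of its two signs. Indeed, $\max_iu_i-\min_iu_i\ge1/\sqrt k$. So, after a change of sign if necessary, $\max_iu_i$ exceeds a median of $u_{f(X)}$ by at least $1/(2\sqrt k)$. All inputs at or below this median are then fooled. Above the threshold, SVD-Universal thus needs, up to a constant factor, as large a norm as the worst direction in $H$.

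\medskip
\noindent\textbf{A better estimator of $v$ would not help.}
On the bipartite instance, a unit vector $u$ with $\norm{u-v}\le\zeta$ has $\infnorm u\le\zeta+1/\sqrt k$. It fools no input at norms below $1/(\sqrt2\zeta+\sqrt{2/k})$. So every estimator of $v$ with error $o(1)$ needs unbounded norm, although bounded norm suffices. Theorem~\ref{thm:many} is not a lower bound against all attacks, since an attacker can discard examples and apply Theorem~\ref{thm:few}.

\medskip
\noindent\textbf{What the halfspace analysis misses.}
On the bipartite instance, Markov's inequality shows that a perturbation $u$ satisfies $\inner{u}{\cA(X)}\ge\norm{\cA(X)}^2$ with probability at most $u^TMu\le2\norm u^2/k$. The halfspace assumption therefore certifies a fooling rate of only $o(1)$ for the perturbations of Theorem~\ref{thm:few}, whose true rate is $1-o(1)$. Almost every input is fooled by a class other than its runner-up, and the halfspace at that input does not describe this part of the boundary.

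\medskip
\noindent\textbf{Limitations.}
Our results are asymptotic in $k$, and we have not optimized the constant factors in the norms. They concern affine classifiers. For a deep network whose last layer is a simplex classifier, they describe perturbations of the last-layer features, and we make no claim about pixel space. We have not shown that $m_\beta$ is sharp for $\beta>1$, and we do not know whether $K$ can be taken bounded throughout the range of Theorem~\ref{thm:few}.

\section{Conclusion}

On a simplex classifier, SVD-Universal computes the top Laplacian eigenvector of a random graph on the classes. For balanced data and few examples, this vector has a large entry at some class, and this makes it a strong universal attack when the radius is bounded. On the bipartite instance, the large entry disappears at $(1+o(1))\,k\ln k/(2\ln(4/e))$ examples, exactly when the vector begins to estimate its population counterpart. The norm needed to fool the classifier then rises from a constant to order $\sqrt k$. Accurate estimation of the top eigenvector is therefore neither necessary nor sufficient for a good universal attack.

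\section{Appendix}

We state the three published inequalities used in the proofs, and then derive the norm bound used in Theorem~\ref{thm:many}.

\begin{theorem}[Chernoff bound; see~\cite{Boucheron13}]
Let $Z$ be a sum of independent $[0,1]$-valued random variables with $\E Z\le\mu$, and let $t\ge\mu>0$. Then $\Pr(Z\ge t)\le e^{-\mu\varphi(t/\mu)}\le(e\mu/t)^t$.
\end{theorem}

\begin{theorem}[{Efron--Stein inequality~\cite[Theorem 3.1]{Boucheron13}}]
Let $Z$ be a square-integrable function of independent variables $X_1,\dots,X_m$. For each $t$, let $Z_t$ be a square-integrable function of all of them except $X_t$. Then $\operatorname{Var}Z\le\sum_t\E(Z-Z_t)^2$.
\end{theorem}

\begin{theorem}[Seginer~\cite{Seginer00}]\label{thm:seginer}
There is an absolute constant $C$ such that every random matrix $W$ with independent, identically distributed, mean-zero entries satisfies
\[
\E\norm W\le C\Big(\E\max_i\norm{W^Te_i}+\E\max_j\norm{We_j}\Big).
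\]
\end{theorem}

\begin{lemma}\label{lem:norm}
On the bipartite instance, $\E\norm{A-\E A}=o(D)$, uniformly over $D\ge\ln k$.
\end{lemma}

\begin{proof}
The norm of $A-\E A$ equals that of its off-diagonal $\frac k2\times\frac k2$ block. This block is $W_m$, where $W_n=\sum_{t\le n}(Y_t-\E Y_t)$ and the $Y_t$ are independent matrices with a single $1$ in a uniform position. Note that $\norm{\E Y_t}=2/k$. By Jensen's inequality, $\E\norm{W_n}$ is nondecreasing in $n$.

Let $N$ be an independent Poisson variable of mean $m$, and let $P=\sum_{t\le N}Y_t$. Since $\Pr(N\ge m)\ge1/3$ for large $m$, and $\E|N-m|\le\sqrt m$,
\[
\E\norm{W_m}\le3\,\E\norm{W_N}\le3\,\E\norm{P-\E P}+\frac{6\sqrt m}{k}.
\]
The last term is $3D/\sqrt m=o(D)$. The entries of $P$ are independent Poisson variables of mean $q=2D/k$. Each row of $P-\E P$ has squared norm at most $UV$, where
\[
U=q+\max_{i,j}P_{ij},\qquad V=D+\max_i\sum_jP_{ij}.
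\]
By Jensen's inequality, the expected maximum of $n$ Poisson variables of mean $\mu$ is at most $(\ln n+\mu(e^t-1))/t$ for every $t>0$. Taking $t=1$ gives $\E V\le4D$. Taking $e^t=\sqrt k$ gives $\E U\le4+O(D/\sqrt k)=o(D)$. By the Cauchy--Schwarz inequality, the expected largest row norm is at most $\sqrt{\E U\,\E V}=o(D)$. The same holds for columns, and Theorem~\ref{thm:seginer} completes the proof.
\qed
\end{proof}

\end{document}
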